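# A Computational Phase Transition in the Well-Founded Semantics of Fuzzy Logic Programs over Regular t-Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

The well-founded model of a classical propositional logic program can be computed in polynomial time. We study its fuzzy counterpart for programs whose rule bodies are conjunctions of at most $d\ge2$ literals, with negation $1-x$ and a fixed *regular* t-norm. The regular t-norms include the product and all Frank and Hamacher t-norms with a positive rational parameter. We find an explicit critical rule weight $\vartheta_d$, which is $(d+1)^{d-1}/d^d$ for the product.

If no weight exceeds $\vartheta_d$, then the Kripke-Kleene, well-founded, stable and ultimate semantics all yield the same single interpretation. The well-founded iteration comes within $\varepsilon$ of it in a number of steps that is independent of the program. Under any larger bound on the weights, the iteration can need exponentially many steps, and approximating the well-founded model within some constant is NP-hard, even with a fixed finite set of weights. The hardness extends to every semantics that refines the Kripke-Kleene fixpoint and encloses all stable models.

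## 1 Introduction

The well-founded semantics [Van Gelder et al., 1991] provides information about all stable models of a logic program at polynomial cost. Fuzzy logic programs (FLPs) replace the two truth values by degrees and attach a weight to each rule [Vojtáš, 2001]. They too have a well-founded semantics [Loyer and Straccia, 2009] and a stable model semantics [Cornejo et al., 2018].

Kettmann, Heyninck and Strass [2025] derived both fuzzy semantics from one operator, using approximation fixpoint theory (AFT). They deduced that the well-founded model encloses every stable model, and they introduced more precise *ultimate* versions of both semantics. Their approach has since been extended to strong negation [Kettmann et al., 2026]. At the end of their paper, they ask how many steps the fixpoint constructions take.

Their question is phrased in terms of ordinals. Over $[0,1]$, however, even convergence in $\omega$ steps says little about what can be computed. We therefore ask how fast the constructions converge, and whether any other algorithm can do better.

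We answer both questions for bodies that are conjunctions of at most $d\ge 2$ literals under a fixed regular t-norm (Definition 1), with negation $1-x$. Let $\vartheta$ be an upper bound on the rule weights. There is an explicit $\vartheta_d\in(0,1)$ with the following properties.

1. For $\vartheta<\vartheta_d$, the well-founded model is exact, and $O(\log(1/\varepsilon))$ steps approximate it within $\varepsilon$, whatever the size of the program.
2. For $\vartheta=\vartheta_d$, it is still exact, and $O(\varepsilon^{-2})$ steps suffice. For the product this order is optimal.
3. For $\vartheta>\vartheta_d$, some constant accuracy can require a number of steps exponential in the number of rules. Achieving that accuracy by any method is NP-hard, also for the ultimate well-founded model.

For example, take the product t-norm and at most two literals per body. With weights up to $3/4$, any fixed accuracy is attainable in linear time. With weights up to $0.751$, some fixed accuracy is NP-hard to attain.

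The closest work in logic programming gives sufficient conditions for a unique stable model [Madrid and Ojeda-Aciego, 2012; Cornejo et al., 2018]. These come from contraction in the usual distance, as do similar conditions in argumentation [Potyka, 2019]. For a product of $k$ negative literals, that approach requires a weight below $1/k$, whereas the sharp bound is asymptotic to $e/k$. Blondeel et al. [2014] study the complexity of stable models under the Łukasiewicz t-norm. We know of no earlier complexity threshold for the fuzzy well-founded semantics.

Our result is modelled on the computational phase transition of the hard-core model [Weitz, 2006; Sly, 2010; Sly and Sun, 2014]. From that area we take the method of proving contraction after a change of scale [Li et al., 2013]. The number $(d+1)^{d-1}/d^d$ is known as the threshold for draws in a game on binomial random trees [Holroyd and Martin, 2021], whose recursion is that of our one-atom Example 1. We show that it governs all product programs with bodies of length at most $d$.

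After the background, Section 3 introduces the critical weights. Sections 4 and 5 treat the two sides of the threshold. Section 6 draws the consequences for step counts, for the ultimate semantics and for the relationship between the semantics.

## 2 Background

### 2.1 Approximation Fixpoint Theory

Let $O$ be an operator on a complete lattice. A pair $(x,y)$ of lattice elements is *consistent* if $x\le y$ and *exact* if $x=y$. It *contains* $z$ if $x\le z\le y$. The precision order is given by $(x,y)\le_p(x',y')$ iff $x\le x'$ and $y'\le y$.

An *approximator* of $O$ is a $\le_p$-monotone operator $\mathcal A$ on pairs with $\mathcal A(x,x)=(O(x),O(x))$. Its *stable approximator* is
$$\mathcal A^{st}(x,y)=\bigl(\operatorname{lfp}\mathcal A(\cdot,y)_1,\ \operatorname{lfp}\mathcal A(x,\cdot)_2\bigr).$$
The $\le_p$-least fixpoints of $\mathcal A$ and $\mathcal A^{st}$ are the *Kripke-Kleene* fixpoint KK and the *well-founded* fixpoint WF. We call $x$ *stable* if $\mathcal A^{st}(x,x)=(x,x)$.

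We use the following facts about symmetric approximators, that is, those with $\mathcal A(x,y)_2=\mathcal A(y,x)_1$ [Denecker et al., 2000].

- KK and WF are consistent, and $\mathrm{KK}\le_p\mathrm{WF}$.
- KK contains every fixpoint of $O$.
- Every stable element is a fixpoint of $O$ and is contained in WF.

The *ultimate approximator* maps a consistent pair $(x,y)$ to $(\bigwedge O([x,y]),\bigvee O([x,y]))$. Denecker et al. [2004] define its semantics on consistent pairs and prove that the three facts hold for it too. They also prove that its Kripke-Kleene and well-founded fixpoints are at least as precise as those of $\mathcal A$, and that every stable element of $\mathcal A$ is ultimate stable.

### 2.2 Fuzzy Logic Programming

Fix a continuous t-norm $*$ on $[0,1]$. A *program* $P$ is a finite set of rules
$$p\xleftarrow{\vartheta}\ell_1\wedge\dots\wedge\ell_k .$$
Here $p$ is an atom, each $\ell_i$ is an atom $q$ or a negated atom ${\sim}q$, and the *weight* $\vartheta\in(0,1]$ is rational. The *length* of the rule is $k\ge0$. A program is *negative* if all its body literals are negated. We write $\mathcal P(d,\vartheta)$ for the class of programs whose rules have length at most $d$ and weight at most $\vartheta$.

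An *interpretation* maps the atoms of $P$ to $[0,1]$. The symmetric approximator of Kettmann et al. [2025] is given by
$$\mathcal T_P(L,U)_1(p)=\max\{\vartheta*v_1*\dots*v_k \mid p\xleftarrow{\vartheta}\ell_1\wedge\dots\wedge\ell_k\in P\},$$
where $v_i=L(q)$ if $\ell_i=q$, $v_i=1-U(q)$ if $\ell_i={\sim}q$, and $\max\emptyset=0$. It approximates the consequence operator $T_P(I)=\mathcal T_P(I,I)_1$.

We write $\mathrm{KK}(P)$ and $\mathrm{WF}(P)$ for its two least fixpoints. Kettmann et al. prove that $\mathrm{WF}(P)$ is the well-founded model of Loyer and Straccia, and that the stable elements are the stable models of Cornejo et al. All iterations of approximators start at $(\mathbf 0,\mathbf 1)$. To *approximate a pair within $\varepsilon$* means to give each of its bounds with additive error at most $\varepsilon$.

**Example 1.** Under the product, let $P$ consist of the rule $p\xleftarrow{\vartheta}{\sim}p\wedge\dots\wedge{\sim}p$ of length $d$. Then $T_P(x)=\vartheta(1-x)^d$, and $\mathrm{WF}(P)$ consists of the least and the greatest fixpoint of $T_P\circ T_P$. For $d=2$, it is $(\frac13,\frac13)$ when $\vartheta=\frac34$, and $(\frac{3-\sqrt5}{8},\frac{3+\sqrt5}{8})$ when $\vartheta=\frac45$. ◊

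## 3 Critical Weights for FLPs

Let $\varphi$ be a $C^\infty$ bijection of $[0,1]$ with $\varphi'>0$ on $[0,1]$. Assume that $\varphi$ can be evaluated to $N$ bits in time polynomial in $N$. It generates the t-norm $x*y=\varphi^{-1}(\varphi(x)\varphi(y))$.

We call $g(x)=-\log\varphi(x)$ the *cost* of the truth value $x$. Conjunction adds costs, and negation acts on costs as the decreasing involution
$$h(a)=g\bigl(1-g^{-1}(a)\bigr)$$
of $[0,\infty]$. Its fixpoint is $a_1=g(1/2)$. For $0<a<\infty$, put $\rho(a)=|h'(a)|^{-1/2}$, and put $\rho(0)=0$.

**Definition 1.** A t-norm generated by such a $\varphi$ is *regular* if $\rho'>0$ on $(0,\infty)$ and $\rho''>0$ on $(a_1,\infty)$. ◊

From now on, a regular t-norm is fixed. All constants may depend on it.

**Lemma 1.**

1. $\rho(h(a))=1/\rho(a)$ and $\rho'(h(a))=\rho'(a)$. Hence $\rho'$ strictly decreases on $(0,a_1]$ and strictly increases on $[a_1,\infty)$.
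2. $\rho(a)^2=(e^a-1)B(e^{-a})$ for a smooth positive function $B$ on $[0,1]$. Hence $\rho$ is an increasing bijection of $[0,\infty)$, and $m:=\inf\rho'/\rho>0$.

*Proof.* Differentiating $h(h(a))=a$ gives the first identity. Differentiating that identity and using $h'=-\rho^{-2}$ gives the second.

For item 2, let $a=g(x)$. From $h(g(x))=g(1-x)$ we get
$$\rho(a)^2=\frac{g'(x)}{g'(1-x)}=(e^a-1)\cdot\frac{\varphi'(x)\,\varphi(1-x)}{\varphi'(1-x)\,(1-\varphi(x))}.\tag{1}$$
In the last fraction, numerator and denominator have a simple zero at $x=1$ and no other zero. The fraction is therefore a smooth positive function of $\varphi(x)=e^{-a}\in[0,1]$. It follows that the positive continuous function $\rho'/\rho$ tends to $\infty$ at $0$ and to $1/2$ at $\infty$. □

**Definition 2.** For $k\ge1$, let
$$a_k=\rho^{-1}(\sqrt k),\qquad b_k=h(a_k),\qquad c_k=a_k-kb_k .$$
The *critical weight* for length $k$ is $\vartheta_k=g^{-1}(c_k)$. ◊

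Since $\rho(g(1/2))=1$, this agrees with the earlier meaning of $a_1$, and $\vartheta_1=1$. The next lemma shows that $0<\vartheta_k<1$ for $k\ge2$. It is also the inequality behind all our positive results.

**Lemma 2.** Let $k\ge2$. Then $c_k>0$, and there is $\kappa>0$ such that all reals $u_1,\dots,u_k\ge0$ and $a\ge c_k+\sum_iu_i$ satisfy
$$\sum_{i=1}^k\rho(u_i)\le\bigl(1-\kappa\min\{1,(a-a_k)^2\}\bigr)\rho(a).$$

*Proof.* We have $b_k<a_1<a_k$. Put $\sigma=\rho'(a_k)=\rho'(b_k)$ and $D(u)=\rho(u)-\sigma u$. By Lemma 1, $D$ strictly increases on $[0,b_k]$, strictly decreases on $[b_k,a_k]$, and strictly increases on $[a_k,\infty)$. As $k\rho(b_k)=\sqrt k=\rho(a_k)$,
$$\sigma c_k=kD(b_k)-D(a_k)>0 .$$

After increasing $u_1$, we may assume $a=c_k+\sum_i u_i$. Then
$$\Delta:=\rho(a)-\sum_i\rho(u_i)=D(a)-D(a_k)+\sum_i\bigl(D(b_k)-D(u_i)\bigr).$$
A term of the last sum is nonnegative whenever $u_i\le a_k$.

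*Case 1: all $u_i\le a_k$, and $a\ge b_k$.* Then $\Delta/\rho(a)\ge(D(a)-D(a_k))/\rho(a)$. The right side is continuous on $[b_k,\infty)$ and tends to $1$. It is positive except at $a_k$, where it vanishes to order exactly two because $\rho''(a_k)>0$.

*Case 2: $a<b_k$.* Increase $u_1$ and $a$ at the same rate until $a=b_k$. This decreases $\Delta$, because $\rho'(a)<\rho'(u_1)$ along the way. By Case 1, the original $\Delta$ is at least $D(b_k)-D(a_k)>0$. Also $\rho(a)\le1$.

*Case 3: some $u_i>a_k$.* If two entries $u_i,u_j$ exceed $a_k$, replace them by $a_k$ and $u_i+u_j-a_k$. This preserves $a$, and by convexity it does not increase $\Delta$. So we may assume that only $u_1$ exceeds $a_k$. Then $a\ge a_k+c_k$ and
$$\Delta\ge D(a)-D(u_1)\ge D(a)-D(a-c_k).$$
Divided by $\rho(a)$, the right side is positive and continuous on $[a_k+c_k,\infty)$. By Lemma 1 it tends to $1-e^{-c_k/2}>0$.

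In each case, $\Delta/\rho(a)$ is at least a positive constant times $\min\{1,(a-a_k)^2\}$. □

The Frank t-norms are generated by $\varphi(x)=(s^x-1)/(s-1)$, and the Hamacher t-norms by $\varphi(x)=x/(\gamma+(1-\gamma)x)$. The product is the case $s=1$, read as $\varphi(x)=x$, and also the case $\gamma=1$.

**Proposition 3.** The Frank t-norms with rational $s>0$ and the Hamacher t-norms with rational $\gamma>0$ are regular. Put $s=\gamma^2$ in the Hamacher case, and let $E_k>1$ solve $(E-1)(E-1+s)=ksE$. Then
$$\varphi(\vartheta_k)=\frac1{E_k}\Bigl(1+\frac{s}{E_k-1}\Bigr)^k .$$
For the product, $\vartheta_k=(k+1)^{k-1}/k^k$.

*Proof.* In both families, substitution gives $(e^a-1)(e^{h(a)}-1)=s$. With $E=e^a$, differentiation yields
$$Q(a):=s\rho(a)^2=\frac{(E-1)(E-1+s)}{E}=E+s-2+\frac{1-s}{E}.$$
Thus $Q'=(E^2-1+s)/E>0$ and $2QQ''-(Q')^2=Q^2-s^2$. Hence $\rho'>0$ and $\rho''=(\rho-\rho^{-3})/4$. At $a_1$ we have $E=1+\sqrt s$ and so $\rho=1$. Therefore $\rho''>0$ on $(a_1,\infty)$.

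Finally, $E_k=e^{a_k}$ and $\varphi(\vartheta_k)=e^{kb_k-a_k}$. For $s=1$ we get $E_k=k+1$. □

**Example 2.** For the product, $\vartheta_2=3/4$, $\vartheta_3=16/27$ and $\vartheta_4=125/256$. For the Einstein t-norm ($\gamma=2$), $\vartheta_2=(3-\sqrt3)/2$. ◊

## 4 Well-Founded Semantics up to the Critical Weight

We measure truth values on a new scale:
$$\Psi(x)=\int_{g(x)}^\infty\frac{da}{\rho(a)},\qquad \operatorname{dist}(x,y)=|\Psi(x)-\Psi(y)| .$$
For the product, $\Psi(x)=2\arcsin\sqrt x$. In general, (1) gives $\Psi'(x)=\sqrt{g'(x)g'(1-x)}$. This is symmetric about $1/2$ and lies within constant factors of $(x(1-x))^{-1/2}$. Hence $\Psi(1)$ is finite, and for some constant $C_0$,
$$\operatorname{dist}(1-x,1-y)=\operatorname{dist}(x,y),\qquad C_0^{-1}|x-y|\le\operatorname{dist}(x,y)\le C_0|x-y|^{1/2}.\tag{2}$$
So negation preserves distances. We now show that rules of at most critical weight shrink them.

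**Lemma 4.** Let $f(y)=\vartheta*y_1*\dots*y_k$ with $k\ge1$. Suppose $\operatorname{dist}(y_i,y_i')\le\delta$ for all $i$, and put $\delta'=\operatorname{dist}(f(y),f(y'))$.

1. If $\vartheta<\vartheta_k$, then $\delta'\le r\delta$, where $r=(\varphi(\vartheta)/\varphi(\vartheta_k))^m<1$.
2. If $k\ge2$ and $\vartheta\le\vartheta_k$, then $\delta'+\kappa'\delta'^3\le\delta$, where $\kappa'>0$ depends only on $k$.

*Proof.* By continuity, we may assume $y,y'\in(0,1)^k$. Move from $y$ to $y'$ in unit time so that each $\Psi(y_i)$ changes linearly. Along this path, put $u_i=g(y_i)$, $a=g(\vartheta)+\sum_iu_i$ and $\psi=\Psi(f(y))$. Then $|\dot u_i|\le\delta\rho(u_i)$, so
$$|\dot\psi|=\frac{|\dot a|}{\rho(a)}\le\delta\,\frac{\sum_i\rho(u_i)}{\rho(a)} .$$

For item 1, we have
$$\sum_i\rho(u_i)\le\rho\Bigl(c_k+\sum_iu_i\Bigr)\le e^{-m(g(\vartheta)-c_k)}\rho(a)=r\rho(a).$$
The first inequality is trivial for $k=1$ and follows from Lemma 2 otherwise. Integrating gives the claim.

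For item 2, let $\psi_k=\Psi(g^{-1}(a_k))$. Both $a$ and $a_k$ are at least $c_k$, so $|\psi-\psi_k|\le\min\{\Psi(1),|a-a_k|/\rho(c_k)\}$. Lemma 2 therefore gives a constant $\beta>0$ with
$$|\dot\psi|\bigl(1+\beta(\psi-\psi_k)^2\bigr)\le\delta .$$
The value $\psi$ traverses an interval of length $\delta'$, and the integral of $(\psi-\psi_k)^2$ over such an interval is at least $\delta'^3/12$. Integrating gives the claim with $\kappa'=\beta/12$. □

**Theorem 5.**

1. Suppose that in $P$, each rule of length $1$ has weight below $1$, and each rule of length $k\ge2$ has weight at most $\vartheta_k$. Then $\mathrm{KK}(P)=\mathrm{WF}(P)=(I,I)$, where $I$ is the only fixpoint of $T_P$ and the only stable model.
2. Fix $d\ge2$ and $\vartheta\le\vartheta_d$. The same conclusion holds for every $P\in\mathcal P(d,\vartheta)$. For $0<\varepsilon\le\frac12$, the iterations of $\mathcal T_P$ and $\mathcal T_P^{st}$ approximate $(I,I)$ within $\varepsilon$ after
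$$n(\varepsilon)=\begin{cases}O(\log(1/\varepsilon))&\text{if }\vartheta<\vartheta_d,\\ O(\varepsilon^{-2})&\text{if }\vartheta=\vartheta_d\end{cases}$$
steps, with constants independent of $P$. Such an approximation can be computed in time $|P|\cdot n(\varepsilon)\cdot\operatorname{polylog}(1/\varepsilon)$.

*Proof.* Let $(L_n,U_n)=\mathcal T_P^n(\mathbf 0,\mathbf 1)$ and $\delta_n=\max_p\operatorname{dist}(L_n(p),U_n(p))$. By (2), the lower and upper values of each literal at stage $n$ are at distance at most $\delta_n$. Lemma 4 then bounds the distance between the lower and upper values of each rule. Taking maxima over rules does not increase the largest of these distances.

Ad 1: Distances are at most $\Psi(1)$, so the first bound of Lemma 4 implies a bound of the second form. As $P$ is finite, there is $\kappa>0$ with $\delta_{n+1}+\kappa\delta_{n+1}^3\le\delta_n$ for all $n$. While $\delta_{n+1}>0$, this gives
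$$\delta_{n+1}^{-2}-\delta_n^{-2}\ge\frac{\kappa}{1+\kappa\Psi(1)^2}.$$
Hence $\delta_n=O(n^{-1/2})$. Since $(L_n,U_n)\le_p\mathrm{KK}(P)$ and $\mathrm{KK}(P)$ is consistent, it is exact. The rest follows from Section 2.1.

Ad 2: View a shorter rule as one of length $d$ whose remaining arguments are $1$. Then $\kappa$ depends only on $d$. If $\vartheta<\vartheta_d$, we also get $\delta_n\le r^n\Psi(1)$ with $r<1$ independent of $P$. By (2), this proves the bounds for $\mathcal T_P$.

The iterates of $\mathcal T_P^{st}$ are at least as precise. Indeed, let $(L,U)$ be one of them and $(L',U')$ the next. Then $L\le L'$ and $U'\le U$, so
$$L'=\mathcal T_P(L',U)_1\ge\mathcal T_P(L,U)_1,\qquad U'=\mathcal T_P(L,U')_2\le\mathcal T_P(L,U)_2,$$
and induction applies.

For the algorithm, note that $(L_n,U_n)$ contains both $I$ and $T_P^n(\mathbf 0)$. Compute the latter with error $2^{-b}$ per step. By Lemma 4, $T_P$ does not increase the maximum distance between interpretations. By (2), the accumulated error is therefore $O(n2^{-b/2})$, and $b=O(\log(1/\varepsilon))$ suffices. □

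## 5 Well-Founded Semantics above the Critical Weight

Throughout this section, fix $d\ge2$ and $\vartheta\in(\vartheta_d,1]$. Above the critical weight, a rule can amplify small differences. We use this to simulate circuits on a tiny interval of truth values. The lower bound of one atom will climb through this interval, passing codes of all truth assignments, and a satisfying assignment will stop it.

We use only negative programs. The *level* of an atom with truth value $x$ is $u=g(1-x)$, which increases with $x$. Suppose a rule has a weight of cost $w$ and body atoms of levels $u_1,\dots,u_k$. Then it gives its head the level
$$h(w+u_1+\dots+u_k).$$
Several rules for the same head give the maximum of their levels.

For a rational $\bar\vartheta\in(\vartheta_d,\vartheta]$, put $\bar w=g(\bar\vartheta)<c_d$, and let $z$ solve
$$h(z)=\bar w+dz .$$
The function $h(u)-du$ strictly decreases and equals $c_d$ at $b_d$. So $z>b_d$, and $z\to b_d$ as $\bar\vartheta\to\vartheta_d$. Since $\rho(b_d)^2=1/d$, we can fix $\bar\vartheta$ such that
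$$\alpha:=|h'(h(z))|=\rho(z)^2\quad\text{satisfies}\quad 1/d<\alpha<1 .$$

The real parameters used below arise from $\varphi$ by composition, differentiation, and inversion of functions with nonzero derivative. They can all be computed to $N$ bits in time polynomial in $N$, by finite differences and bisection.

### 5.1 Simulating Monotone Circuits

We first produce accurate constants from finitely many weights. The idea of covering a region by contracting maps is used similarly by Bezáková et al. [2018]. A *chain* is a fact followed by negative rules of length $1$, each with a new head and with the previous head in its body.

**Lemma 6.** There are an interval $J=[z-\tau,z+\tau]$ with $\tau>0$ and a finite set $W_0$ of rational weights below $\bar\vartheta$ with the following property. Given $N$ and $O(N)$ bits of a number $y\in J$, one can construct in polynomial time a chain of $O(N)$ rules, with weights in $W_0$, whose last atom has level within $2^{-N}$ of $y$.

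*Proof.* Choose $\tau$ so small that $h(y)-z>\bar w$ on $J$, and that $|h'|\le(1+\alpha)/2$ on the $2\tau$-neighbourhood of $h(J)$. Let $W_0$ contain rational weights whose costs lie in the interval $h(J)-z$ and come within $\tau/2$ of each of its points. Add one weight whose cost lies in $h(J)$. A fact with this last weight has a level in $J$.

Put $y_0=y$. Given $y_{i-1}\in J$, choose an available cost $w_i$ such that $y_i:=h(y_{i-1})-w_i$ lies in $J$. Some choice even has $|y_i-z|\le\tau/2$, so approximate computation finds a valid one. As $h$ is Lipschitz near $J$, a precision of $O(j)$ bits suffices for $j$ steps.

We have $y_{i-1}=h(w_i+y_i)$. Start with the fact and append rules with costs $w_j,\dots,w_1$. The level of the fact is within $2\tau$ of $y_j$, and each rule multiplies the error by at most $(1+\alpha)/2<1$. So $j=O(N)$ suffices. □

A *monotone circuit* has one real input, rational constants, and gates for the four operations
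$$2t,\qquad (t+t')/2,\qquad\min\{t,t'\},\qquad\max\{t,t'\}.$$
We simulate these operations by linearising rules near $z$. Such linearisation is a familiar device in reductions over the reals; see, for example, Miltzow and Schmiermann [2021]. A *gadget* is an acyclic negative program with designated input atoms and an output atom.

**Lemma 7.** There are $C\ge1$ and $\delta_0\in(0,z)$ such that the following holds for all sufficiently small $\varepsilon=2^{-N}$. Each of the four operations $\mathrm{op}$ has a gadget, constructible in time polynomial in $N$, with these properties.

1. It consists of $O(1)$ rules of weight $\bar\vartheta$ and length $d$, and $O(1)$ chains of $O(N)$ rules with weights in $W_0$.
2. All paths from an input to the output have even length. In particular, the output level $\Gamma$ is a monotone function of the input levels.
3. For $|t|,|t'|\le\delta_0$,
$$|\Gamma(z+t,z+t')-z-\mathrm{op}(t,t')|\le C(t^2+t'^2+\varepsilon^2).$$
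For doubling, $t'$ is omitted.
4. There is a monotone $K$ such that the gadgets for min and max compute exactly $K(\min\{u,u'\})$ and $K(\max\{u,u'\})$, for all input levels $u,u'$.

*Proof.* Suppose first that atoms of any exact level in $J$ are available as constants. Take a rule of weight $\bar\vartheta$ and length $d$, and fill $d-1$, $d-2$ or none of its body positions with the constant $z$. This gives the maps
$$\nu(u)=h(\bar w+(d-1)z+u),\quad \pi(u,u')=h(\bar w+(d-2)z+u+u'),\quad A(u)=h(\bar w+du).$$
At inputs $z$, each has value $z$. There, the partial derivatives of $\nu$ and $\pi$ are $-\alpha$, and $A'(z)=-d\alpha<-1$.

For $v$ near $z$, two such rules compute
$$R_v(u)=h\bigl(h(z)-v+h(h(v)-z+u)\bigr).$$
Each rule uses $d-2$ constants $z$. The inner one also uses the constant $z+h(v)-h(z)$, and the outer one uses $2z-v$. We have $R_v(z)=z$ and $R_v'(z)=\alpha\rho(v)^2$. As $\rho'>0$, these slopes cover an interval $[\alpha^2/\mu,\alpha^2\mu]$ with $\mu>1$.

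This lets us realise any slope $\lambda>0$. Choose $i\ge 1$ with $\mu^{2i}\ge(d\alpha)^2$ and $(\alpha^2/\mu)^i\le\lambda$. Then some $j\ge0$ satisfies
$$(\alpha^2/\mu)^i\le\lambda(d\alpha)^{-2j}\le(\alpha^2\mu)^i .$$
For a suitable $v$, the composition $S_\lambda=A^{2j}\circ R_v^i$ thus fixes $z$ and has slope $\lambda$ there. It uses an even number of rules.

The four gadgets are
$$S_2(u),\qquad S_{1/(2\alpha^2)}\bigl(\nu(\pi(u,u'))\bigr),$$
$$S_{1/\alpha^2}\bigl(\nu(\max\{\nu(u),\nu(u')\})\bigr),\qquad S_{1/\alpha^2}\bigl(\max\{\nu(\nu(u)),\nu(\nu(u'))\}\bigr).$$
Each maximum is realised by two rules with the same head. Item 2 is clear. Since $\nu$ decreases, item 4 holds with $K=S_{1/\alpha^2}\circ\nu\circ\nu$. Taylor's theorem gives item 3 without the term $\varepsilon^2$.

Finally, replace the finitely many constants by chains of accuracy $\varepsilon^2$, using identical chains for equal constants. This preserves items 2 and 4, and changes the outputs near $z$ by $O(\varepsilon^2)$. □

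### 5.2 Encoding Satisfiability

Etessami et al. [2020] observed that least fixpoints of monotone maps given by Boolean circuits are NP-hard to find, even in one dimension: the iteration can pass through all assignments in turn. We need this behaviour from the four monotone operations alone.

**Lemma 8.** From a CNF formula $\Sigma$, one can compute in polynomial time a monotone circuit $G$ and a rational $\eta\in(0,1/8]$ with the following properties.

1. For inputs in $[-1,3]$, all gate values lie in $[-6,6]$.
2. $G(t)\ge t+\eta$ on $[3/2,3]$.
3. If $\Sigma$ is unsatisfiable, then $G(t)\ge t+\eta$ on $[-1,3]$.
4. If $\Sigma$ is satisfiable, then $G(t^*)\le t^*-\eta$ for some $t^*\in(0,1)$.

*Proof.* Let the variables be $X_0,\dots,X_{n-1}$, with $n\ge1$. Put $y_0=t$ and $y_{i+1}=\min\{2y_i,2-2y_i\}$. Give the literal $X_i$ the value $y_i-\frac12$, and give $\neg X_i$ the value $\frac12-y_i$. Let $\chi(t)$ be the minimum, over all clauses, of the largest value of a literal in the clause. With $\eta_0=2^{-n-2}$, define
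$$f(t)=\max\{\eta_0-\chi(t),\ t-1\}.$$
Clearly $f\ge\eta_0$ on $[3/2,3]$. If $\chi(t)>0$, then making $X_i$ true exactly when $y_i>\frac12$ satisfies $\Sigma$. So for unsatisfiable $\Sigma$ we have $f\ge\eta_0$ everywhere.

Given a satisfying assignment, put $y_n=\frac12$ and work backwards. Let $y_i=1-y_{i+1}/2$ if $X_i$ is true, and $y_i=y_{i+1}/2$ otherwise. Each $y_i$ is an odd multiple of $2^{-(n-i+1)}$ in $(0,1)$. Hence $t^*=y_0$ satisfies $\chi(t^*)\ge2\eta_0$ and $t^*\le1-2\eta_0$. So $f(t^*)\le-\eta_0$.

The function $f$ has a polynomial-size circuit over addition, sign change, min, max and constants in $[-3,3]$. Let $\ell$ be its depth. For each gate $e$ and each $j$ between the depth of $e$ and $\ell$, we build monotone gates for
$$e_j^{\pm}(t)=t\pm2^{-j}e(t).$$

- For the input and $j=0$, these are $2t$ and $0$.
- For a constant $b$ and $j=0$, they are the averages of $2t$ and $\pm2b$.
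- Averaging with $t$ raises $j$ by one.
- For a sum, average the corresponding gates of index $j-1$ of the summands.
- A sign change swaps the two gates.
- For min or max, apply the same operation to the gates with sign $+$, and the other operation to those with sign $-$.

On $[-1,3]$, a gate of depth at most $j$ has absolute value at most $3\cdot2^j$. This gives item 1. Take $G(t)=t+2^{-\ell}f(t)$ and $\eta=2^{-\ell}\eta_0$. □

**Theorem 9.** Let $d\ge2$ and $\vartheta_d<\vartheta\le1$. There are a finite set $W$ of rational weights and constants $x_-<x_+$ with the following property. From a CNF formula $\Sigma$, one can compute in polynomial time a negative program $P\in\mathcal P(d,\vartheta)$ with weights in $W$, and an atom $q$, such that:

1. if $\Sigma$ is unsatisfiable, then $\mathrm{KK}(P)$ is exact and gives $q$ a value at least $x_+$;
2. if $\Sigma$ is satisfiable, then $P$ has stable models $I,I'$ with $I(q)\le x_-$ and $I'(q)\ge x_+$.

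*Proof.* Put $W=W_0\cup\{\bar\vartheta\}$ and $\delta_1=\min\{\delta_0,1/(4C)\}$. Let $x_\pm$ be the truth values with levels $z\pm\delta_1$. Take $G$ and $\eta$ from Lemma 8, let $M$ be the number of gates of $G$, and put $\xi=\eta/8$. For $\varepsilon=2^{-N}$, call $t=(u-z)/\varepsilon$ the *signal* of an atom with level $u$.

*The loop.* Consider the circuit $\min\{\max\{G(t),-\frac12\},2\}$. Replace each gate by its gadget, and each constant $b$ by a chain for $z+\varepsilon b$ of accuracy $\varepsilon^2$. Identify the output atom with the input atom, and call it $p$.

On signals in $[-7,7]$, each gadget errs by at most $100C\varepsilon$. Each constant errs by at most $\varepsilon$, and each operation is 2-Lipschitz in the maximum norm. We can therefore choose $N=O(M+\log(1/\eta))$ so that $7\varepsilon\le\min\{\tau,\delta_1\}$ and $100C2^M\varepsilon\le\xi$. Then the simulated circuit $\tilde G$ is within $\xi$ of $G$ on $[-1,3]$.

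Expressed in signals, one pass around the loop is the monotone map
$$F(t)=K(\min\{H(t),\mathit{hi}\}),\qquad H(t)=K(\max\{\tilde G(t),\mathit{lo}\}).$$
Here $\mathit{lo}$ and $\mathit{hi}$ are within $\xi$ of $-\frac12$ and $2$, and $K$ is within $\xi$ of the identity on $[-7,7]$. The formula for $F$ holds for every truth value of $p$, by Lemma 7(4).

*Fixpoints of $F$.* All values of $F$ lie between $-\frac12-3\xi$ and $2+2\xi$, so all its fixpoints lie in $[-1,3]$. On that interval,
$$G(t)\ge t+\eta\quad\text{implies}\quad H(t)\ge t+6\xi .\tag{3}$$
Put $\bar t=K(\mathit{hi})$, which is within $2\xi$ of $2$. By Lemma 8(2) and (3), $H(\bar t)>\mathit{hi}$. So $\bar t$ is always a fixpoint.

Suppose $\Sigma$ is unsatisfiable, and let $t$ be a fixpoint. If $H(t)\le\mathit{hi}$, then (3) gives $F(t)\ge H(t)-\xi>t$, which is impossible. Hence $t=K(\mathit{hi})=\bar t$.

Suppose $\Sigma$ is satisfiable. Then
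$$F(t^*)\le\max\{t^*-\eta,-\tfrac12\}+3\xi<t^* .$$
By Tarski's theorem, $F$ has a fixpoint below $1$.

*The output.* Add a gadget that averages $p$ with the constant $-\frac32$. Its signal is at most $-\frac18$ when the signal of $p$ is at most $1$. It is at least $\frac18$ when the signal of $p$ is $\bar t$.

Follow it with a sequence of doubling gadgets. For $\varepsilon/8\le|t|\le\delta_1$, Lemma 7 gives
$$|\Gamma(z+t)-z-2t|\le Ct^2+C\varepsilon^2\le|t|/2 .$$
So the deviation of the level from $z$ keeps its sign and grows by a factor of at least $3/2$, until it reaches $\delta_1$. By monotonicity, it then stays at least $\delta_1$. After $O(N)$ gadgets we obtain an atom $q$ whose truth value is at most $x_-$ in the first case and at least $x_+$ in the second. This completes $P$.

*The semantics of $P$.* As $P$ is negative,
$$\mathcal T_P^{st}(L,U)=\mathcal T_P(L,U)=(T_P(U),T_P(L)).\tag{4}$$
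In particular, its stable models are the fixpoints of $T_P$. Every cycle of $P$ passes through $p$. A signal $t$ for $p$ thus determines an interpretation $I_t$, by evaluating all other atoms. The stable models are exactly the $I_t$ with $F(t)=t$. This proves item 2.

For item 1, we argue as for classical signed programs [Turner, 1994]. Label the atoms *even* or *odd* so that the body atoms of each rule have the label opposite to that of its head. The inputs and outputs of all gadgets are even. Each chain is included twice, once for each label of its last atom, and each occurrence of a constant uses the appropriate copy.

Let $\sqsubseteq$ compare interpretations by $\le$ on even atoms and by $\ge$ on odd atoms. Then $T_P$ and $t\mapsto I_t$ are $\sqsubseteq$-monotone. Given $(L,U)$, exchange the two values on each odd atom, and call the result $(I,I')$. By (4), $\mathcal T_P$ becomes $(I,I')\mapsto(T_P(I),T_P(I'))$. The precision order becomes $\sqsubseteq$ in the first component and its reverse in the second.

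Hence $\mathrm{KK}(P)$ corresponds to the $\sqsubseteq$-least and $\sqsubseteq$-greatest fixpoints of $T_P$. If $\Sigma$ is unsatisfiable, both equal $I_{\bar t}$. This proves item 1. □

Repeated literals are not essential to the construction. One can make $d$ copies of every atom, with the same rules, and let the $i$th position of each body refer to the $i$th copy.

## 6 Consequences for the Semantics of FLPs

### 6.1 The Number of Steps

The following lower bounds need no assumption from complexity theory.

**Theorem 10.** Let $d\ge2$.

1. Let $\vartheta_d<\vartheta\le1$. For each $n\ge3$, some $P\in\mathcal P(d,\vartheta)$ has $O(n)$ rules, weights in $W$, and an exact well-founded model, but the iteration of $\mathcal T_P^{st}$ still has error at least $x_+-x_-$ after $2^{n-1}$ steps.
2. For the product, there is a program in $\mathcal P(d,\vartheta_d)$ on which this iteration needs $\Omega(\varepsilon^{-2})$ steps to reach accuracy $\varepsilon$.

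*Proof.* Ad 1: Apply the construction of Theorem 9 to $G(t)=t+\eta$ with $\eta=2^{-n}$, computed as the average of $2t$ and $2\eta$. Then $M=O(1)$ and $N=O(n)$. There are $O(1)$ distinct constants, so $P$ has $O(n)$ rules. As in the unsatisfiable case, $\mathrm{WF}(P)$ is exact and gives $q$ a value at least $x_+$.

By (4), the lower bound on $q$ after $j$ steps is $T_P^j(\bot)(q)$, where $\bot$ is the $\sqsubseteq$-least interpretation. Let $t_0<0$ be the signal of the truth value $0$, and put $t_{j+1}=F(t_j)$. This sequence is nondecreasing. The interpretation $T_P(I_{t_j})$ differs from $I_{t_j}$ only at $p$, where it has signal $t_{j+1}$. So $T_P(I_{t_j})\sqsubseteq I_{t_{j+1}}$, and by induction $T_P^j(\bot)\sqsubseteq I_{t_j}$.

On $[0,1]$ we have $F(t)\le t+2\eta$. By monotonicity, $t_j\le2\eta j\le1$ for $j\le2^{n-1}$. For these $j$, the lower bound on $q$ is at most $x_-$.

Ad 2: Take Example 1 with weight $\vartheta_d$. The map $T_P$ has the fixpoint $x^*=1/(d+1)$, with derivative $-1$. Therefore $T_P^2(x^*-s)=x^*-s+O(s^3)$. The errors $s_j=x^*-T_P^{2j}(0)$ are positive, because $T_P$ is injective, and they tend to $0$ by Theorem 5. Hence $s_{j+1}^{-2}-s_j^{-2}=O(1)$, and $s_j=\Omega(j^{-1/2})$. □

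### 6.2 Ultimate Semantics and Other Refinements

A different approximator might seem to offer a way around Theorem 9. To rule this out for all refinements at once, call a map $\mathcal E$ from programs to pairs an *enclosure* if $\mathrm{KK}(P)\le_p\mathcal E(P)$ and $\mathcal E(P)$ contains every stable model of $P$.

By Section 2.1, the Kripke-Kleene and well-founded fixpoints are enclosures, and so are their ultimate versions. The most precise pair that contains all stable models is another.

**Corollary 11.** Let $d\ge2$, and let $\mathcal E$ be an enclosure.

1. On $\mathcal P(d,\vartheta_d)$, we have $\mathcal E(P)=\mathrm{WF}(P)$, and the unique stable model is also the unique ultimate stable model.
2. For $\vartheta_d<\vartheta\le1$, it is NP-hard to approximate $\mathcal E(P)$ within $(x_+-x_-)/3$ on $\mathcal P(d,\vartheta)$. It is coNP-hard to decide whether $\mathcal E(P)$ is exact, and whether $P$ has a unique stable model. All of this holds for negative programs with weights in $W$.

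*Proof.* If $\mathrm{KK}(P)=(I,I)$, then $I$ is stable and is the only fixpoint of $T_P$. Thus $\mathcal E(P)=(I,I)$, and $I$ is the only ultimate stable model. Item 1 now follows from Theorem 5.

For item 2, use Theorem 9. If $\Sigma$ is unsatisfiable, then $\mathcal E(P)$ is exact, its lower bound on $q$ is at least $x_+$, and the stable model is unique. Otherwise $\mathcal E(P)$ contains two different stable models, and its lower bound on $q$ is at most $x_-$. □

### 6.3 Exactness, Uniqueness and Tractability

Taken together, our results show that several different properties of a program class are lost at the same weight.

**Theorem 12.** Fix a regular t-norm, $d\ge2$ and $\vartheta\in(0,1]$. The following are equivalent.

1. $\vartheta\le\vartheta_d$.
2. Every program in $\mathcal P(d,\vartheta)$ has an exact well-founded model.
3. Every program in $\mathcal P(d,\vartheta)$ has an exact ultimate well-founded model.
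4. Every program in $\mathcal P(d,\vartheta)$ has exactly one stable model.
5. For each $\varepsilon>0$, a bounded number of steps of $\mathcal T_P^{st}$ approximates $\mathrm{WF}(P)$ within $\varepsilon$ for all $P\in\mathcal P(d,\vartheta)$.

If $\mathsf P\ne\mathsf{NP}$, they are also equivalent to the following.

6. For each fixed $\varepsilon>0$, the well-founded model can be approximated within $\varepsilon$ in polynomial time on $\mathcal P(d,\vartheta)$.

*Proof.* Item 1 implies the others by Theorem 5 and Corollary 11. Suppose $\vartheta>\vartheta_d$. Theorem 9 yields a program with two stable models, which refutes items 2, 3 and 4. Theorem 10 refutes item 5. By Corollary 11, item 6 implies $\mathsf P=\mathsf{NP}$. □

## 7 Discussion and Conclusion

For conjunctive bodies over a regular t-norm, we have located the rule weight at which the fuzzy well-founded semantics becomes hard to approximate, and we have settled the behaviour at that weight itself. The outcome differs from the classical case, where the well-founded model is cheap to compute whether or not it is exact. Unless $\mathsf P=\mathsf{NP}$, a class $\mathcal P(d,\vartheta)$ is tractable only when all its well-founded models are exact. Theorem 5 also gives programmers a test that can be checked rule by rule.

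Our results do not cover the Gödel and Łukasiewicz t-norms, which are not regular, or bodies with general disjunctors and aggregators. The curvature condition $\rho''>0$ is needed only for Lemma 2. It would be interesting to know whether some threshold survives without it, even if no one-atom program determines its position. The exact complexity above the critical weight also remains open, since we have proved only hardness there.
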